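# Dividing Goods and Chores up to One Item: How Much Slack Does a Size Constraint Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the division of $m$ indivisible items among $n$ agents with additive utilities, where an item may be a good for one agent and a chore for another. When bundle sizes are constrained, there may be no allocation that is envy-free up to one item (EF1), so previous work allows two items to be removed. We ask how much slack the constraint needs for one item to suffice.

Our main result concerns a single category with a lower quota of $t\ge1$ items per agent: an EF1 allocation is guaranteed to exist if and only if $m-nt\ge n-1$. For a single category with capacity $s$, the same slack, $ns-m\ge n-1$, is necessary and sufficient for a relaxation of EF1 that counts the removed chore at the cost of the agent's worst chore. That allocation can be found in polynomial time, and it is EF1 if each agent finds all her chores equally costly. For two agents and any number of categories, a Pareto-optimal EF1 allocation is guaranteed exactly when every category has a spare slot.

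## 1 Introduction

Suppose that a hospital ward has to distribute its shifts. A night shift may be attractive to one nurse and a burden to another, so the shifts are a mixture of *goods* and *chores*. The ward also wants everybody to work a similar number of shifts. It can impose a *capacity*, which is an upper bound on each bundle's size, or a *quota*, which is a lower bound.

Without such bounds, agents with additive utilities always have an allocation that is *envy-free up to one item* (EF1) [1]. Shoshan, Hazon and Segal-Halevi [16] observed that a capacity destroys this guarantee. If two agents share one good and one chore, and each may take only one item, then no single removal ends the envy of the agent with the chore. They therefore introduced EF[1,1], which allows the removal of both a good and a chore. Later work on balanced division of mixed items also uses two removals [7, 9].

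In their example, every available slot is occupied. This suggests a question: **how much room must the constraint leave for the second removal to become unnecessary?** We define the *slack* of a capacity $s$ as $ns-m$, and the slack of a quota $t$ as $m-nt$. For two agents, capacity $s$ and quota $m-s$ are the same constraint and have the same slack. For more agents, the two kinds of constraint differ.

We prove three exact thresholds, all for additive utilities of arbitrary signs.

- **A quota, one category, any $n$ (Theorem 5.4).** For $t\ge1$, EF1 is guaranteed if and only if the slack is at least $n-1$. The proof uses a fixed point and does not give a polynomial-time algorithm. It also shows that a capacity with no slack permits EF1 if we add at most $n-1$ slots in total, or leave out at most $n-1$ items (Corollary 5.5).
- **A capacity, one category, any $n$ (Theorem 6.5).** A relaxation that we call EF1\* is guaranteed if and only if the slack is at least $n-1$, and it can then be attained in polynomial time. It bounds envy by the absolute value of one item. It coincides with EF1 when each agent finds all her chores equally costly.
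- **Capacities, any categories, two agents (Theorem 7.1).** EF1 together with Pareto optimality is guaranteed if and only if every category has slack at least $1$.

We do not determine the threshold for EF1 itself under a capacity when $n\ge3$ and chore costs are unequal.

Both results for $n$ agents start from the same idea. We allocate items in layers, each layer being a maximum-weight matching, and add up the dual prices that each agent pays. These totals bound the envy in two different ways. With a suitable scaling of the utilities, the two bounds show that every violation of EF1 points from an agent whose total is below $1$ to an agent whose total is above $1$. One more chore for each agent of the second kind repairs all the violations at once. Under a quota, the slack supplies these chores. Under a capacity, we take them from the agents with the smallest totals.

## 2 Related Work

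### 2.1 Mixed Items without Constraints

The double round-robin algorithm of Aziz et al. [1] finds an EF1 allocation. If the agents agree on the sign of every item, its bundle sizes differ by at most two. If they disagree, it can give all the items to one agent. Disagreement about signs is thus the difficult case for us.

Aziz et al. [3] obtain EF1 together with envy-freeability. Lu, Mackenzie and Suzuki [13] show that one dollar per agent eliminates envy when item values lie in $[-1,1]$. Both merge items before matching them, and their guarantees do not restrict bundle sizes.

### 2.2 Size Constraints

Biswas and Barman [5] find EF1 allocations of goods under category capacities. Shoshan et al. [16] find, in polynomial time, a Pareto-optimal EF[1,1] allocation of mixed items for two agents. Efficiency for more agents is studied by Igarashi and Meunier [10], and for balanced allocations of goods by Kawase and Mahara [11].

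Igarashi et al. [9] show that balanced EF[1,1] allocations exist for any number of additive agents. Cookson et al. [7] extend this to arbitrary valuations when the valuations are identical or $n$ is a prime power. We know of no earlier EF1 guarantee for general additive mixed items that keeps every bundle size within a function of $n$ of the average. Table 1 compares the closest results.

| paper | agents | constraint | fairness | Pareto-optimal |
|---|---|---|---|---|
| [1] | any | none | EF1 | – |
| [9] | any | balanced | EF[1,1] | – |
| [16] | 2 | category capacities | EF[1,1] | yes |
| Theorem 5.4 | any | one quota, slack $\ge n-1$ | EF1 | – |
| Theorem 6.5 | any | one capacity, slack $\ge n-1$ | EF1\* | – |
| Theorem 7.1 | 2 | category capacities, each with slack $\ge1$ | EF1 | yes |

*Table 1: Guarantees for additive goods and chores.*

### 2.3 Techniques That We Use

Iterated maximum-weight matching, and the telescoping argument that bounds its envy, come from Brustle et al. [6]; see also [13]. Fixed points over agent weights are used for indivisible items in [10, 14]. Our fixed point is a pseudo-market in the style of Hylland and Zeckhauser [8], and rounding it with one slot per agent and layer is similar to the method of [2]. Lemma 5.3 is the top-trading step of Bhaskar, Sricharan and Vaish [4]. Bounding envy by the largest item value goes back to Lipton et al. [12]. The cut-and-choose argument in Section 7 is standard without constraints; see, for example, [15].

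## 3 Notations

The agents form a set $N=[n]$ with $n\ge2$, and the items form a set $M$ of size $m$. Each agent has a utility function $u_i:M\to\mathbb R$, extended additively to bundles. An *allocation* is a partition $(A_1,\dots,A_n)$ of $M$. A *partial allocation* may leave items out. An allocation respects capacity $s$ if $|A_i|\le s$ for all $i$, and quota $t$ if $|A_i|\ge t$ for all $i$. Categories appear only in Section 7.

Write $a^+=\max(a,0)$. For a bundle $X$, let
$$g_i(X)=\max_{o\in X}u_i(o)^+,\qquad c_i(X)=\max_{o\in X}(-u_i(o))^+,$$
where the maximum over an empty bundle is $0$.

**Definition 3.1 (following [1]).** A partial allocation is *EF1* if, for all $i,j$,
$$u_i(A_j)-u_i(A_i)\le\max\{g_i(A_j),\,c_i(A_i)\}.$$

**Definition 3.2.** An allocation is *EF1\** if the same inequality holds after replacing $c_i(A_i)$ by $c_i(M)$ for every agent with $c_i(A_i)>0$.

EF1 implies EF1\*. The two coincide if each $u_i$ takes at most one negative value. In general, EF1\* bounds the envy of $i$ by $\max_o|u_i(o)|$, while EF[1,1] permits twice this amount. Neither of these two relaxations implies the other.

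A *dummy* is an item of value $0$ to everybody. Deleting dummies preserves both EF1 and EF1\*.

## 4 Lower Bounds and Priced Layers

### 4.1 A Slack of $n-2$ Is Not Enough

**Proposition 4.1.** *In each of the following cases, there are identical utilities with values $\pm1$ for which no allocation respecting the constraint is EF1\*, and hence none is EF1:*

*(a) a quota $t\ge1$ with $0\le m-nt\le n-2$;*

*(b) a capacity $s\ge1$ with $0\le ns-m\le n-2$.*

*Proof.* With such utilities, EF1\* forces any two bundle values to differ by at most $1$.

(a) Let $n-1$ items be goods and the rest chores. Some bundle has no good, so its value is at most $-t$. Every bundle therefore has value at most $1-t$. A bundle with $k\ge1$ goods then has at least $2k+t-1\ge t+k$ items, and a bundle without goods has at least $t$ items. Summing gives $m\ge nt+n-1$, a contradiction.

(b) Let one item be a chore and the rest goods. There are more than $n(s-1)$ goods, so some bundle consists of $s$ goods. The bundle with the chore has value at most $s-2$. ∎

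### 4.2 Priced Layers

Let $v_1,\dots,v_n$ be additive utilities. Later they will be scaled or truncated versions of the $u_i$.

**Definition 4.2.** A *priced layering of depth $t\ge1$* consists of distinct items $o_{i,r}$, for $i\in N$ and $r\in[t]$, and prices $p:M\to\mathbb R_{\ge0}$. The items $o_{1,r},\dots,o_{n,r}$ form *layer $r$*. The items in no layer form the *remainder* $R$ and have price $0$. With $\alpha_{i,r}=v_i(o_{i,r})-p(o_{i,r})$, we require:

- (L1) $v_i(o)-p(o)\le\alpha_{i,r}$ for every $o$ in layer $r$;
- (L2) $v_i(o)\le\alpha_{i,r}$ for every $o$ in a later layer or in $R$.

We write $B_i=\{o_{i,1},\dots,o_{i,t}\}$ and $e_{ij}=v_i(B_j)-v_i(B_i)$. Agent $i$ has *last item* $\ell_i=o_{i,t}$, *last surplus* $\alpha_i=\alpha_{i,t}$, and *height* $y_i=\sum_rp(o_{i,r})\ge0$. The definition gives
$$v_i(o)\le\alpha_i+p(o)\quad\text{for $o$ in layer $t$ or in $R$, with equality for }o=\ell_i. \tag{1}$$
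In particular, $\alpha_i\le v_i(\ell_i)\le\alpha_i+y_i$.

**Lemma 4.3.** *For all $i,j$,*
$$e_{ij}\le y_j-y_i, \tag{2}$$
$$e_{ij}\le v_i(o_{j,1})-\alpha_i-y_i. \tag{3}$$
*In particular, $\alpha_i+y_i\le v_i(o_{i,1})$.*

*Proof.* We have $v_i(B_i)=\sum_r\alpha_{i,r}+y_i$. By (L1), $v_i(B_j)\le\sum_r\alpha_{i,r}+y_j$, which gives (2). By (L2), $v_i(o_{j,r+1})\le\alpha_{i,r}$ for $r<t$. Hence $v_i(B_j)\le v_i(o_{j,1})+\sum_{r<t}\alpha_{i,r}$, which gives (3). The last claim is (3) with $j=i$. ∎

## 5 An EF1 Division under a Quota

### 5.1 Choosing the Weights

Suppose that $\alpha_i=-1$. If $y_i\ge1$, then (3) says that removing one item from any other bundle ends the envy of $i$. If $y_j\le1$, then (2) gives $e_{ij}\le1-p(\ell_i)=-v_i(\ell_i)$, so removing $\ell_i$ ends her envy of $j$.

We would therefore like to scale the utilities so that every last surplus is $-1$. The next lemma achieves this, except for some agents who hold no negative item.

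**Lemma 5.1.** *Let $t\ge1$ and $m>nt$. There are weights $w_i>0$ and a priced layering of depth $t$ for $v_i=w_iu_i$ in which every agent has one of the following types:*

- *(I) $\alpha_i=-1$;*
- *(II) $\alpha_i\le0$ and $v_i(\ell_i)\ge0$;*
- *(III) $\alpha_i>0$ and $y_i<1$.*

*Proof.* Let $U=1+\max_{i,o}|u_i(o)|$ and $\delta=1/(2U)$. Choose $W>\delta$ such that $Wu_i(o)<-1$ whenever $u_i(o)<0$.

*A fixed point.* Consider all triples $(w,\xi,q)$ in which $w\in[\delta,W]^n$, each $\xi_{i,r}$ is a probability distribution on $M$, and each $q_r(o)$ lies in $[0,3WU]$. Here $i\in N$, $r\in[t]$ and $o\in M$. Define
$$a_{i,r}=\max_{o\in M}\bigl(w_iu_i(o)-q_r(o)\bigr),\qquad \kappa_r(o)=\sum_{r'\le r}\sum_i\xi_{i,r'}(o).$$
Map $(w,\xi,q)$ to the set of triples $(w',\xi',q')$ in the same domain such that:

- $\xi'_{i,r}$ is supported on items attaining the maximum $a_{i,r}$;
- $q'_r(o)$ maximizes $q'_r(o)\cdot(\kappa_r(o)-1)$;
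- $w'_i$ minimizes $w'_i\cdot a_{i,t}(a_{i,t}+1)$.

Each component optimizes a linear function, with continuously varying coefficients, over a fixed compact convex set. The map therefore has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point $(w,\xi,q)$.

*No item is overused.* Since $m>nt$, some item has $\kappa_t<1$. All its prices $q_r$ are $0$, so
$$a_{i,r}\ge-w_iU\quad\text{for all }i,r. \tag{4}$$
Suppose that $\kappa_r(o)>1$ for some item $o$, and take the least such $r$. Then $q_r(o)=3WU$, and $\xi_{i,r}(o)>0$ for some $i$. This gives $a_{i,r}\le-2WU$, contradicting (4).

*Rounding.* Thus $\xi$ is a fractional bipartite matching that covers each pair $(i,r)$ exactly once and each item at most once. It is a convex combination of integral matchings with the same properties. Take one with a positive coefficient. Let $o_{i,r}$ be the item matched to $(i,r)$, and set $p(o_{i,r})=q_r(o_{i,r})$. Unmatched items get price $0$.

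Since $\xi_{i,r}(o_{i,r})>0$, we have $\alpha_{i,r}=a_{i,r}$, and (L1) follows. If $o$ is in none of the first $r$ layers of the chosen matching, then $\kappa_r(o)<1$. Hence $q_r(o)=0$, and (L2) follows.

*The types.* If $\alpha_i=-1$, agent $i$ has type (I). If $\alpha_i=0$, she has type (II).

If $-1<\alpha_i<0$, then $w_i=W$. From $Wu_i(\ell_i)\ge\alpha_i>-1$ we get $u_i(\ell_i)\ge0$, so she has type (II).

In the remaining cases $\alpha_i(\alpha_i+1)>0$, so $w_i=\delta$. By (4), $\alpha_i\ge-1/2$, and therefore $\alpha_i>0$. Lemma 4.3 gives $y_i<v_i(o_{i,1})<1$, so she has type (III). ∎

### 5.2 Allocating the Remainder

Assume that $m\ge nt+n-1$, and take the layering of Lemma 5.1. Number the agents so that $y_1\le\dots\le y_n$. Let
$$H=\{i:\alpha_i>0\},\qquad L=\{i\ge2:y_i>1\}.$$
These sets are disjoint, and $|L|\le n-1\le|R|$. By (1), every item of $R$ is nonpositive for every agent outside $H$.

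> **Algorithm 1.** Start from $(B_1,\dots,B_n)$.
>
> 1. The agents of $H$ take turns in a fixed cyclic order. On her turn, an agent takes her favorite remaining item if its value is positive, and passes otherwise. Stop as soon as only $|L|$ items remain, or no remaining item is positive for any agent of $H$.
> 2. In increasing order of index, each agent of $L$ takes her favorite remaining item.
> 3. Add the remaining items one at a time, using Lemma 5.3 below.

**Lemma 5.2.** *The partial allocation after Step 2 is EF1. This also holds if Step 1 is skipped.*

*Proof.* Scaling does not affect EF1, so we use the utilities $v_i$. Let $X_i$ be the set of items that $i$ takes in Steps 1 and 2. For $i\ne j$, the envy of $i$ toward $j$ is
$$E=e_{ij}+v_i(X_j)-v_i(X_i).$$

*Case 1: $i\in H$.* The first item of $X_j$, if there is one, has value at most $\alpha_i$. Between two consecutive picks of $j$, agent $i$ has a turn. So each further item of $X_j$ is either nonpositive for $i$, or is worth no more to her than the item she took on her preceding turn. These turns are distinct, and all items of $X_i$ are positive for her. As $\alpha_i>0$, we obtain $v_i(X_j)-v_i(X_i)\le\alpha_i$. By (3), $E\le v_i(o_{j,1})$.

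*Case 2: $i\notin H\cup L$.* Here $X_i=\emptyset$ and $v_i(X_j)\le0$. If $j\in L$, then $v_i(X_j)\le\alpha_i$, and (3) gives $E\le v_i(o_{j,1})$. The same bound follows from (3) if $\alpha_i+y_i\ge0$.

Otherwise $j\notin L$ and $v_i(\ell_i)\le\alpha_i+y_i<0$. So $i$ has type (I), and $y_i<1$. Then $y_1<1$ as well, so $j\notin L$ implies $y_j\le1$. By (2),
$$E\le1-y_i\le1-p(\ell_i)=-v_i(\ell_i).$$

*Case 3: $i\in L$.* If $j<i$, then $e_{ij}\le0$ by (2), and $v_i(X_j)\le0$. Removing the single item of $X_i$ ends the envy.

If $j>i$, then $j$ belongs to $L$ and picks after $i$, so $E\le e_{ij}$. Agent $i$ has type (I) with $y_i>1$, or type (II). In both cases $\alpha_i+y_i\ge0$, and (3) gives $E\le v_i(o_{j,1})$. ∎

**Lemma 5.3 ([4]).** *Take an EF1 partial allocation and an unallocated item that is nonpositive for everybody. One can permute the bundles and add the item to one of them so that the result is EF1.*

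*Proof.* If every agent envies somebody, let each agent point to the owner of her favorite bundle, and pass bundles along a cycle of pointers. The agents on the cycle now envy nobody. The others keep their bundles and face the same collection of bundles, so EF1 is preserved.

We may therefore give the item to an agent who envies nobody. Removing it ends any envy that she has, and no other agent's envy increases. ∎

**Theorem 5.4.** *Let $n\ge2$, $t\ge1$ and $m\ge nt$. An EF1 allocation giving every agent at least $t$ items exists for all additive utilities if and only if $m-nt\ge n-1$.*

*Proof.* Necessity is Proposition 4.1(a). For sufficiency, run Algorithm 1. If any item is left after Step 2, then Step 1 ended because no remaining item was positive for an agent of $H$. The items left are thus nonpositive for everybody. Lemmas 5.2 and 5.3 give an EF1 allocation, and each of its bundles contains some $B_j$. ∎

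### 5.3 Capacities without Slack

**Corollary 5.5.** *Let $s\ge1$ and $m\le ns$. For all additive utilities there exist:*

*(a) an EF1 allocation with $\sum_i(|A_i|-s)^+\le n-1$;*

*(b) an EF1 partial allocation that respects capacity $s$ and leaves out at most $n-1$ items.*

*Proof.* Add dummies until $m=ns$. If $s=1$, any EF1 allocation satisfies (a), and one exists by [1]. Allocating a single item satisfies (b). Now let $s\ge2$ and $t=s-1$.

(a) Apply Theorem 5.4. The average bundle size is $s$ and no size is below $s-1$. The total excess over $s$ therefore equals the number of bundles of size $s-1$, which is at most $n-1$.

(b) Here $|R|=n$. If $L\ne\emptyset$, perform only Step 2 and use Lemma 5.2. If $L=\emptyset$, the same lemma says that $(B_1,\dots,B_n)$ is EF1, and we give one item $o\in R$ to agent $n$. By (2), she has no envy once $o$ is removed. By (1) and (3), every other agent has $e_{in}+v_i(o)\le v_i(o_{n,1})$. ∎

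**Remark 5.6.** Neither bound can be lowered below $\lfloor n/2\rfloor$. Take $s=1$ and identical utilities, with $\lfloor n/2\rfloor$ items of value $1$ and $\lceil n/2\rceil$ items of value $-1$. An EF1 partial allocation within capacity cannot use both signs. In a complete EF1 allocation, all bundles but at most one have value $0$ and hence even size, so the total excess is at least $\lfloor n/2\rfloor$.

## 6 Finding an EF1\* Division under a Capacity

Algorithm 1 may give the whole remainder to one agent. To respect a capacity, we leave only one item in the remainder and obtain the other chores that we need from the last layer.

### 6.1 Preprocessing

The case $m\le1$ is immediate. Otherwise, let $t=\lceil(m-1)/n\rceil$ and add dummies until $m=nt+1$. We will give each agent at most $t+1$ items.

Let $\lambda_i=c_i(M)$ if this is positive, and $\lambda_i=1$ otherwise. Split each utility as $u_i=\lambda_iv_i+\rho_i$, where
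$$v_i(o)=\min\{u_i(o)/\lambda_i,\,1\}\in[-1,1],\qquad \rho_i(o)=(u_i(o)-\lambda_i)^+.$$
For an allocation $A$, put $E_{ij}=v_i(A_j)-v_i(A_i)$ and $\gamma_{ij}=\min\{g_i(A_j)/\lambda_i,1\}$.

**Lemma 6.1.** *An allocation is EF1\* if the following hold for all $i\ne j$:*

- *(A) $E_{ij}\le1$;*
- *(B) $E_{ij}\le\gamma_{ij}$ if $c_i(A_i)=0$;*
- *(C) $\rho_i(A_j)-\rho_i(A_i)\le(g_i(A_j)-\lambda_i)^+$.*

*Proof.* If $c_i(A_i)=0$, then (B) and (C) bound the envy by $g_i(A_j)$. Otherwise $\lambda_i=c_i(M)$, and (A) and (C) bound it by $\max\{g_i(A_j),c_i(M)\}$. ∎

We build $t$ layers in turn. Each is a matching of all the agents to remaining items that maximizes total $v$-value and, subject to that, total $u$-value. Its items get their prices from an optimal dual solution of the assignment program for $v$. In such a solution, item prices are nonnegative, unmatched items have price $0$, and each agent's item maximizes her value minus price. Hence (L1) and (L2) hold. The tie-breaking also ensures that
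$$u_i(o_{i,r})\ge u_i(o)\quad\text{for every $o$ in a later layer or in $R$,} \tag{5}$$
since otherwise replacing $o_{i,r}$ by $o$ would improve the matching.

The remainder is one item $z$. From $\alpha_i\ge v_i(z)$ and Lemma 4.3 we get
$$\alpha_i\ge-1,\qquad\alpha_i+y_i\le1,\qquad0\le y_i\le2. \tag{6}$$
Again, number the agents so that $y_1\le\dots\le y_n$.

**Lemma 6.2.** *If $y_n\le1$, then adding $z$ to $B_n$ gives an EF1\* allocation.*

*Proof.* Pair $o_{j,r+1}$ with $o_{i,r}$ for each $r<t$. If $j=n$, also pair $z$ with $\ell_i$. By (5), agent $i$ weakly prefers her own item in every pair. Only the first item of $A_j$ is unpaired, which proves (B) and (C).

For (A), use (2) when $i,j\ne n$. When $j=n$, use (3) and $v_i(z)\le\alpha_i$. When $i=n$, we have $E_{nj}\le y_j-y_n-v_n(z)\le1$. ∎

### 6.2 Balancing the Supply of Chores

Now suppose that $y_n>1$. We divide the agents into three sets. Those in $T$ return their last item, those in $S$ keep their bundles, and those in $L$ receive an extra item.

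A returned item may be a good for an agent of $T$, so these agents get the first choice. Define the *pool* $P=\{z\}\cup\{\ell_i:i\in T\}$. Let $G_T$ be the bipartite graph joining $i\in T$ to $o\in P$ when $u_i(o)\ge0$, and let $\nu(T)$ be the size of its maximum matching. We need
$$\Phi=|T|+1-\nu(T)-|L|$$
to be zero, so that exactly $|L|$ pool items stay unmatched.

**Lemma 6.3.** *One can find in polynomial time a partition $N=T\cup S\cup L$ and a number $h\in[0,1]$ such that $\Phi=0$ and*
$$y_i\le h\ \ (i\in T),\qquad h\le y_i\le1+h\ \ (i\in S),\qquad y_i\ge1+h\ \ (i\in L).$$
*Moreover, every $i\in S$ with $y_i=h$ has $u_i(\ell_i)<0$.*

*Proof.* Start with $T=\emptyset$, $L=\{i:y_i>1\}$ and $S=N\setminus L$. Each agent makes one move. An agent with $y_i\le1$ moves from $S$ to $T$ at time $y_i$. An agent with $y_i>1$ moves from $L$ to $S$ at time $y_i-1$. By (6), all times lie in $[0,1]$.

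Call a move into $T$ *free* if the moving agent has $u_i(\ell_i)\ge0$. Perform the moves one by one in order of time, with free moves first among simultaneous ones.

Initially $\Phi=1-|L|\le0$. At the end $L$ is empty, so $\Phi\ge1$. Since $\nu(T)$ never decreases, each move raises $\Phi$ by at most $1$. A free move does not raise it, because the new edge $(i,\ell_i)$ extends any previous matching.

Take the last partition with $\Phi\le0$, and let $h$ be the time of the next move. That move raises $\Phi$, so it is not free, and $\Phi=0$ before it. The height bounds follow from the order of the moves. All free moves of time $h$ have already been made, which gives the last claim. ∎

### 6.3 The Algorithm

> **Algorithm 2.**
>
> 1. Compute the priced layering of Section 6.1. If $y_n\le1$, give $z$ to agent $n$ and stop.
> 2. Compute $T,S,L$ and $h$ by Lemma 6.3. Each agent of $T$ returns her last item.
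> 3. Among the maximum matchings of $G_T$, choose one of largest total $u$-value. Give each matched agent her matched item, and let $D$ be the set of unmatched pool items.
> 4. In increasing order of index, each $i\in L$ takes her favorite remaining item $d_i\in D$.

Since $|D|=|L|$, all items are allocated, and no agent gets more than $t+1$.

**Lemma 6.4.** *The allocation produced in Steps 2–4 satisfies (A), (B) and (C).*

*Proof.* Write
$$B_i^-=B_i\setminus\{\ell_i\},\qquad X_i=A_i\setminus B_i^-,\qquad x_i=y_i-p(\ell_i),\qquad e^-_{ij}=v_i(B_j^-)-v_i(B_i^-).$$
Then $E_{ij}=e^-_{ij}+v_i(X_j)-v_i(X_i)$. We have
$$e^-_{ij}\le x_j-x_i, \tag{7}$$
$$e^-_{ij}+v_i(o)\le\gamma_{ij}-x_i\quad\text{for each }o\in X_j, \tag{8}$$
$$e^-_{ij}\le\gamma_{ij}\quad\text{if }c_i(A_i)=0. \tag{9}$$
For $t=1$, these hold because all $e^-_{ij}$ and $x_i$ vanish. For $t\ge2$, apply Lemma 4.3 to the first $t-1$ layers. This gives (7) and $e^-_{ij}\le\gamma_{ij}-\alpha_{i,t-1}-x_i$. Now (8) follows from (L2), and (9) follows from $\alpha_{i,t-1}+x_i\ge v_i(o_{i,t-1})\ge0$.

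Every pool item has price at most $h$. We also use two facts about each $d\in D$.

- (F1) If $i\in T$ is unmatched, then $u_i(d)<0$. If she is matched, she weakly prefers her matched item to $d$. Both follow from the choice of the matching. In either case, $v_i(X_i)\ge\max\{0,v_i(d)\}$.
- (F2) If $i\in L$, then $v_i(d)\le\alpha_i+h\le1-y_i+h\le0$, by (1) and (6).

*Conditions (A) and (B).* In the first two cases below we show $E_{ij}\le\gamma_{ij}$, which gives both conditions.

*Case 1: $i\in S$ and $j\in L$.* Apply (8) to $\ell_j$, and then (1):
$$E_{ij}\le\gamma_{ij}-x_i+p(d_j)-p(\ell_i)\le\gamma_{ij}-y_i+h\le\gamma_{ij}.$$

*Case 2: Case 1 does not apply, $X_j\neq\emptyset$, and $v_i(X_i)\ge0$.* If $|X_j|=1$, then (8) gives the bound. Otherwise $j\in L$ and $i\in T\cup L$. Then $v_i(d_j)\le v_i(X_i)$ by (F1) or (F2), and we apply (8) to $\ell_j$.

If $c_i(A_i)=0$ and neither case applies, then $X_j=\emptyset$, so (9) completes the proof of (B). Three cases remain for (A).

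*Case 3: $i\in T$ and $X_j=\emptyset$.* Then $j\in T$, and (7) gives $E_{ij}\le x_j\le h\le1$.

*Case 4: $i\notin T$ and $j\notin L$.* Let $F=v_i(A_j)-v_i(B_i)$. We claim that $F\le1+h-y_i$.

- If $j\in S$, then $F\le y_j-y_i$ by (2).
- If $j\in T$ is matched to an item $o$, then $F\le x_j+p(o)-y_i\le2h-y_i$ by (7) and (1).
- If $j\in T$ is unmatched, then $F\le x_j-\alpha_i-y_i\le h+1-y_i$ by (7), (1) and (6).

For $i\in S$, the claim gives $E_{ij}=F\le1$. For $i\in L$, it gives $F\le0$, so $E_{ij}=F-v_i(d_i)\le1$.

*Case 5: $i,j\in L$.* If $i<j$, then $i$ picks first, so $E_{ij}\le y_j-y_i\le1$. If $i>j$, then $e_{ij}\le0$ by (2) and $v_i(d_j)\le0$ by (F2), so $E_{ij}\le-v_i(d_i)\le1$.

*Condition (C).* List $A_j$ by layers, followed by $X_j$, with $d_j$ last if $j\in L$. For $2\le r\le t$, pair the $r$-th item of this list, if it exists, with $o_{i,r-1}\in A_i$. By (5), agent $i$ weakly prefers her own item in each pair. The first item of the list contributes at most $(g_i(A_j)-\lambda_i)^+$.

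Since $\rho_i\ge0$, it remains to account for $d_j$ when $\rho_i(d_j)>0$. In that case $v_i(d_j)=1$, so $i\notin L$ by (F2).

Suppose that $i\in S$. Then (1) and (6) give $1\le\alpha_i+h\le1-y_i+h$. Hence $y_i=h$ and $v_i(\ell_i)\ge\alpha_i\ge1-h\ge0$, contrary to Lemma 6.3.

So $i\in T$. By (F1), she is matched to an item that she weakly prefers to $d_j$, and we pair these two items. ∎

**Theorem 6.5.** *Let $n\ge2$, $s\ge1$ and $m\le ns$. An EF1\* allocation respecting capacity $s$ exists for all additive utilities if and only if $ns-m\ge n-1$. In that case, it can be found in polynomial time for rational utilities. The same statements hold for EF1 on the class of instances in which each $u_i$ takes at most one negative value.*

*Proof.* Necessity is Proposition 4.1(b), whose instance belongs to the restricted class. If $ns-m\ge n-1$, then $t+1\le s$. The output of Algorithm 2 thus respects the capacity, and it is EF1\* by Lemmas 6.1, 6.2 and 6.4. On the restricted class, EF1\* and EF1 coincide. The algorithm solves at most $m$ assignment problems with their duals, and $O(n)$ further matching problems. ∎

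## 7 Two Agents, Several Categories and Efficiency

We now turn to the model of [16]. There are two agents, and $M$ is partitioned into categories $C_1,\dots,C_k$. Category $C_a$ has a capacity $s_a\ge1$, with $|C_a|\le2s_a$. An allocation is *feasible* if each agent gets at most $s_a$ items of each $C_a$. A feasible allocation is *Pareto-optimal* if no feasible allocation helps one agent without harming the other.

**Theorem 7.1.** *For two agents, a feasible, Pareto-optimal EF1 allocation exists for all additive utilities if and only if $|C_a|<2s_a$ for every $a$.*

*Proof.* If some category is full, use Proposition 4.1(b) in that category and give all other items value $0$.

Conversely, suppose that no category is full. Let $\mu_i$ be the maximum of $\min\{u_i(X),u_i(Y)\}$ over feasible allocations $(X,Y)$. Let agent 1 propose a partition attaining $\mu_1$, and let agent 2 choose a part. Since $\mu_2\le u_2(M)/2$, each agent $i$ gets at least $\mu_i$. Pareto improvements preserve this, so some Pareto-optimal allocation $A$ has $u_i(A_i)\ge\mu_i$ for both agents.

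Suppose that agent $i$ violates EF1, so that
$$e=u_i(A_j)-u_i(A_i)>\max\{g_i(A_j),c_i(A_i)\}.$$
Fill all unused slots with dummies. The bundles now have equally many items in each category, and $e>0$. So some $o\in A_i$ and $o'\in A_j$ in one category satisfy $u_i(o)<u_i(o')$.

This category contains a dummy. If $u_i(o)<0<u_i(o')$, replace $o$ by the dummy if it lies in $A_i$, and replace $o'$ by it otherwise. We may therefore assume that $u_i(o)\ge0$ or $u_i(o')\le0$. Then
$$0<u_i(o')-u_i(o)\le\max\{g_i(A_j),c_i(A_i)\}<e.$$
Exchanging $o$ and $o'$ is feasible, and it makes both bundles worth more than $u_i(A_i)\ge\mu_i$ to agent $i$. This contradicts the definition of $\mu_i$. ∎

The algorithm of [16] searches among the allocations that maximize a positively weighted sum of utilities. Such a search cannot establish Theorem 7.1.

**Example 7.2.** Take one category $\{o_1,o_2,o_3\}$ with capacity $2$, and utilities $u_1=(3,-4,-2)$ and $u_2=(4,-3,2)$. The feasible allocations are the following.

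| $A_1$ | $\{o_1\}$ | $\{o_2\}$ | $\{o_3\}$ | $\{o_1,o_2\}$ | $\{o_1,o_3\}$ | $\{o_2,o_3\}$ |
|---|---|---|---|---|---|---|
| utilities | $(3,-1)$ | $(-4,6)$ | $(-2,1)$ | $(-1,2)$ | $(1,-3)$ | $(-6,4)$ |

Each of the last four vectors is strictly below one of the first two or their midpoint. So only the first two can maximize a weighted sum. In each of them, one agent has envy $5$, which exceeds the absolute value of every item. In contrast, $A_1=\{o_1,o_2\}$ is Pareto-optimal and envy-free.

## 8 Conclusion and Future Work

For a single size constraint, a slack of $n-1$ is exactly what is needed to bring envy down to one item, however many items there are. The guarantee is EF1 under a quota and EF1\* under a capacity.

### 8.1 EF1 under a Capacity

Can EF1\* be replaced by EF1 in Theorem 6.5 for all additive utilities? Theorem 7.1 shows that it can for $n=2$. For general $n$, our results give only that capacity $\lfloor m/n\rfloor+n-1$ suffices. For $m<n$ this is the unconstrained case. Otherwise, put $t=\lfloor m/n\rfloor$, add dummies up to $nt+n-1$ items, and apply Theorem 5.4.

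### 8.2 Several Categories

For $n\ge3$ and quotas with slack at least $n-1$ in every category, Theorem 5.4 can be applied to each category separately. This ends envy after one removal per category. We do not know whether one removal in total is enough.

### 8.3 Computation

We do not know whether the allocations of Theorems 5.4 and 7.1 can be found in polynomial time. For the latter, Example 7.2 shows that an algorithm must look beyond weighted sums of utilities.
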